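# How Far Bootstrap Can Debias the Debiased Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Li (2017) showed that, under the irrepresentable condition and with strong signals, Gaussian bootstrap lowers the sample size needed by the debiased Lasso from $(s\log p)^2$ to $s\log p$. We determine how much of this gain survives without that condition. We assume Gaussian noise, bounded sparse eigenvalues, a nondegenerate score vector, $n\gg s\log p$, and penalty levels that are large constant multiples of $\sqrt{\log p/n}$.

Over well-conditioned Gaussian designs with nonzero coefficients bounded away from zero, the bootstrap interval is uniformly valid if and only if $n\gg s^2\log p$. The worst-case gain is therefore exactly one factor of $\log p$. Failure already occurs when the incoherence parameter equals one, and it persists after any fixed number of iterations of the median bias correction.

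The obstacle is the number $m$ of null variables nearly tied at the selection boundary of the Lasso. With $\tilde s$ a weighted count of weak signals, $n\gg s\log p\,(1+m+\tilde s\log p)$ suffices for both deterministic and Gaussian designs, and neither of the last two terms can be reduced. We also construct deterministic designs on which the debiased Lasso has nominal coverage while its bootstrap version has coverage tending to zero. The lower bounds concern these procedures and are not minimax bounds.

## 1 Introduction

In a linear model with $n$ observations, $p\ge n$ covariates and $s$ nonzero coefficients, the Lasso is consistent on well-conditioned designs once $n\gg s\log p$. A confidence interval requires more, because the shrinkage bias must be made smaller than the standard error. The sample size that a method needs is determined by the bias it leaves behind.

### 1.1 Debiased Lasso

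The one-step correction of Zhang and Zhang (2014), Van de Geer et al. (2014) and Javanmard and Montanari (2014) is asymptotically normal when $n\gg(s\log p)^2$. Cai and Guo (2017) showed that this order is unavoidable for intervals of length $n^{-1/2}$ when the design covariance is unknown and the signals may be arbitrarily weak. For Gaussian designs, Javanmard and Montanari (2018) and Bellec and Zhang (2022) relaxed it when the covariance is known or has a sparse inverse.

### 1.2 Bootstrap

Dezeure et al. (2017) bootstrapped the debiased Lasso under the usual sparsity requirement. Li (2017) discovered that bootstrap can also remove bias. For deterministic designs her requirement is $n\gg\max\{s\log p,(\tilde s\log p)^2\}$, where $\tilde s$ counts the weak signals. Writing $S$ for the support and $\Sigma$ for the Gram matrix, she assumes a bound on $\|\Sigma_{SS}^{-1}\|_\infty$ and the irrepresentable condition
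$$\kappa=\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty<1. \tag{1}$$
The journal version (Li, 2020), as described in its abstract, keeps (1) for the improvement. Without (1), it guarantees that the bootstrap does no worse asymptotically than the debiased Lasso.

This leaves open whether (1) is only a device of the proof. We answer the question under the assumptions listed in the abstract, which are made precise in Sections 3 and 4.

- **False selection is harmless in itself.** If there are no near ties and no weak signals, $n\gg s\log p$ suffices even when (1) fails. In general, $n\gg s\log p\,(1+m+\tilde s\log p)$ suffices (Theorems 3.3 and 4.2).
- **Both extra terms are necessary**, for every order of $m$ and $\tilde s$ between $1$ and $s$ (Theorems 3.5 and 4.2).
- **With strong signals, the worst case is exactly $s^2\log p$**, against $(s\log p)^2$ without bootstrap (Theorem 4.3). It is attained with $\Sigma_{SS}$ equal to the identity and $\kappa=1$. For this design we compute the limiting coverage after each fixed number of bootstrap iterations.

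### 1.3 Other related literature

Andrews (2000) showed that bootstrap is inconsistent for a normal mean on the boundary of a half-line, and Chatterjee and Lahiri (2010) proved inconsistency for the Lasso in fixed dimension. Our lower bounds add up many copies of Andrews' effect, each of which would be negligible after debiasing. Das et al. (2019) proved bootstrap validity for the Lasso under an irrepresentable condition. Chetverikov et al. (2026) study a second-order correction, which gives a different estimator.

The noiseless problem (5) below appears in Bach (2009), who calls its degenerate cases hinge points. Fadili et al. (2018) describe the supports that can occur in such cases. Our sparsity bounds follow Zhang and Huang (2008) and Bickel et al. (2009). Comparing the Lasso and its bootstrap version with linear oracle estimators is Li's idea, which we apply on an enlarged support.

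### 1.4 Notations

The columns of $X$ are $x_1,\dots,x_p$, and $G=X^TX/n$. The symbol $\Sigma$ means $G$ for a deterministic design and the population covariance for a Gaussian design. We write $P_A^\perp$ for the projection orthogonal to the columns of $X_A$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row and $\|\cdot\|_2$ is the spectral norm. The vector of ones is $\mathbf 1$.

Limits are taken as $n\to\infty$ with $p\ge n$ and $s\ge1$. The relation $a_n\ll b_n$ means $a_n/b_n\to0$, and "with high probability" means with probability tending to one. The letters $c,C$ denote positive constants that may change from line to line.

For a fixed $\alpha\in(0,1)$ and $Z\sim N(0,1)$, put
$$u_\alpha=\Phi^{-1}(1-\alpha/2),\qquad \Pi(x)=\mathbb P(|Z-x|\le u_\alpha).$$
Then $\Pi(0)=1-\alpha$, and $\Pi(x)$ decreases strictly to zero as $|x|$ grows.

### 1.5 Outline of the paper

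Section 2 describes the procedures and the mechanism. Sections 3 and 4 treat deterministic and Gaussian designs. Section 5 evaluates the limiting coverage, and Section 6 discusses the scope of the results. Proofs are in Section 7 and the appendix.

## 2 Main contents

### 2.1 Bootstrapping the debiased Lasso

Let $y=X\beta+\sigma\xi^{(1)}$, where $\sigma>0$ is fixed and $\xi^{(1)},\xi^{(2)},\dots$ are independent $N(0,\mathrm{Id}_n)$ vectors, independent of $X$. Let $S$ be the support of $\beta$ and $s=|S|$. The target is $\beta_j$. Define
$$\mathcal L(y)\in\arg\min_u\Big\{\frac1{2n}\|y-Xu\|_2^2+\lambda\|u\|_1\Big\},\qquad \hat\sigma^2=\frac{\|y-X\mathcal L(y)\|_2^2}{n-\|\mathcal L(y)\|_0}.$$
The score $z_j$ is the residual of the Lasso regression of $x_j$ on $X_{-j}$ with penalty $\lambda_j$. Its KKT conditions give $\|X_{-j}^Tz_j\|_\infty\le n\lambda_j$ and $z_j^Tx_j\ge\|z_j\|_2^2$.

We describe the data and the bootstrap samples by one recursion. Set $\hat\beta^{(0)}=\beta$, $\sigma_1=\sigma$, and $\sigma_t=\hat\sigma$ for $t\ge2$. Let
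$$y^{(t)}=X\hat\beta^{(t-1)}+\sigma_t\xi^{(t)},\qquad \hat\beta^{(t)}=\mathcal L(y^{(t)}), \tag{2}$$
$$D_t=\hat\beta_j^{(t)}+\frac{z_j^T(y^{(t)}-X\hat\beta^{(t)})}{z_j^Tx_j}-\hat\beta_j^{(t-1)}. \tag{3}$$
Then $D_1=\hat\beta_j^{(DB)}-\beta_j$ is the error of the debiased Lasso, and $D_2$ is its bootstrap version. With $q_c$ denoting the $c$-quantile given the data, Li's interval is
$$I^{BS}=\big(\hat\beta_j^{(DB)}-q_{1-\alpha/2}(D_2),\ \hat\beta_j^{(DB)}-q_{\alpha/2}(D_2)\big).$$

We also consider
$$\hat\beta_j^{[r]}=\hat\beta_j^{(DB)}+\sum_{i=1}^r(-1)^i\binom ri q_{1/2}(D_{i+1}),\qquad I_r=\hat\beta_j^{[r]}\pm u_\alpha\frac{\hat\sigma\|z_j\|_2}{z_j^Tx_j}. \tag{4}$$
The interval $I_0$ is the ordinary debiased Lasso interval, and $\hat\beta_j^{[1]}$ is Li's double debiased estimator. For larger $r$, (4) is the iterated correction of Hall and Martin (1988), with medians in place of means and with $\sigma$ estimated once.

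**From now on $r\ge1$ is fixed, and $I$ denotes $I_r$. When $r=1$, it may also denote $I^{BS}$.** We use the standardized quantities
$$R_t=\frac{z_j^Tx_j}{\sigma\|z_j\|_2}D_t,\qquad Z_t=\frac{z_j^T\xi^{(t)}}{\|z_j\|_2}.$$

### 2.2 Main ideas

Define the direction of shrinkage and its subgradient by
$$h=\arg\min_u\Big\{\tfrac12u^T\Sigma u+\mathrm{sgn}(\beta_S)^Tu_S+\|u_{S^c}\|_1\Big\},\qquad g=-\Sigma h. \tag{5}$$
Let $A=S\cup\mathrm{supp}(h)$. The KKT conditions say that $\|g\|_\infty\le1$, $g_S=\mathrm{sgn}(\beta_S)$, and $g_k=\mathrm{sgn}(h_k)$ on $A\setminus S$.

For a deterministic design with no noise and large coefficients, the solution of (2) is $\hat\beta^{(t)}=\beta+t\lambda h$. Each step repeats the error of the previous one, so bootstrap reproduces the bias exactly. This does not require $A=S$.

Noise breaks the pattern at coordinates that are about to enter or leave the model. Fix $\delta\in(0,1/2]$ and define the near ties by
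$$M=\{k\notin S:\ |h_k|+1-|g_k|<\delta\},\qquad m=|M|. \tag{6}$$
Define the weak signals and their weighted count by
$$\tilde S=\{k\in S:\ |\beta_k|<\lambda+2(r+1)\lambda|h_k|\},\qquad \tilde s=\sum_{k\in\tilde S}(1+|h_k|)^2. \tag{7}$$

In our examples, the rescaled estimate of an exactly tied coefficient follows the recursion of Lindley (1952),
$$U^{(0)}=0,\qquad U^{(t)}=(U^{(t-1)}+V^{(t)})_+,\qquad V^{(t)}\sim N(0,1).$$
Its $t$-th increment has mean $(2\pi t)^{-1/2}$. The data produce the first increment, while bootstrap imitates it by the second. Hence bootstrap removes only the fraction $1/\sqrt2$ of this bias. Each tie can shift $R_1$ by an amount of order $\lambda_j$, so $s$ ties leave a shift of order $s\lambda_j\asymp\sqrt{s^2\log p/n}$.

## 3 Main results: deterministic design

**Condition 3.1.** There are constants $0<c_*\le c^*$ and integers $s^*\gg s$ such that $c_*\|u\|_2^2\le u^TGu\le c^*\|u\|_2^2$ whenever $\|u\|_0\le s^*$.

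**Condition 3.2.** $\|z_j\|_2^2\ge K_2n$ for a constant $K_2>0$.

**Condition 3.3.** We have $n\gg s\log p$. The levels $\lambda,\lambda_j$ are nonrandom, are $O(\sqrt{\log p/n})$, and are at least $C_0\sqrt{\log p/n}$. Here $C_0$ is a sufficiently large constant depending only on $\sigma,c_*,c^*,\delta,r$.

### 3.1 Preliminary lemmas

Write $w^{(t)}=\sigma_tX^T\xi^{(t)}/n$.

**Lemma 3.1.** Suppose that Conditions 3.1 and 3.3 hold.

(i) Problem (5) has a unique solution, and $|A|$, $m$, $\|h\|_2^2$ and $\tilde s$ are all $O(s)$.

(ii) With high probability, for all $1\le t\le r+1$ the Lasso solution $\hat\beta^{(t)}$ is unique and
$$\|w^{(t)}\|_\infty\le\lambda/2,\qquad \|\hat\beta^{(t)}\|_0\le Cs,\qquad \|\hat\beta^{(t)}-\hat\beta^{(t-1)}\|_2\le C\lambda\sqrt s.$$
Moreover, $\hat\sigma-\sigma=O_P(\lambda\sqrt s)$.

Lemma 3.1 is proved in Section 7.1. It implies that $\tilde s=0$ whenever $\min_{k\in S}|\beta_k|\ge C\lambda\sqrt s$. In particular, this holds for large $n$ if the nonzero coefficients are bounded away from zero.

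Let $\bar h$ and $v^{(t)}$ vanish outside $A$, with $\bar h_A=-G_{AA}^{-1}g_A$ and $v_A^{(t)}=G_{AA}^{-1}w_A^{(t)}$. Put $\bar g=-G\bar h$. The oracle estimators and their errors are
$$\beta^{o,t}=\beta+t\lambda\bar h+\sum_{i=1}^tv^{(i)},\qquad \Delta^{(t)}=\hat\beta^{(t)}-\beta^{o,t}.$$
For a deterministic design, $\bar h=h$ and $\bar g=g$. So that the next lemma also serves Section 4, we only require that for some $\varrho\in[1,2]$ and $\eta\in\mathbb R^p$,
$$\bar h_A=\varrho h_A+\eta_A,\quad \bar g_{A^c}=g_{A^c}+\eta_{A^c},\quad \|\eta\|_\infty\le\frac{\delta}{4(r+1)},\quad \lambda^2\|\eta_M\|_2^2\le\frac mn. \tag{8}$$
Finally, let
$$K=1+\|G_{AA}^{-1}\|_\infty+\|G_{A^cA}G_{AA}^{-1}\|_\infty,\qquad s_0=\min\{s,\ K^2(m+\tilde s)\}.$$

**Lemma 3.2** (Bounding the remainder). Under Conditions 3.1 and 3.3 and (8), for $1\le t\le r+1$,
$$\|\Delta^{(t)}-\Delta^{(t-1)}\|_1^2=O_P\big(s_0(m/n+\lambda^2\tilde s)\big).$$

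Lemma 3.2 is proved in Section 7.2.

### 3.2 Consistency of bootstrap approximation

**Theorem 3.3.** Suppose that Conditions 3.1–3.3 hold and
$$n\gg s_0\,(m+\tilde s\log p)\log p. \tag{9}$$
Then $\mathbb P(\beta_j\in I)\to1-\alpha$. In particular, if $\tilde s=0$, then $n\gg s^2\log p$ is enough for (9).

Theorem 3.3 is proved in Section 7.3.

**Remark 3.1.** Suppose that (1) holds with $\delta\le1-\kappa$ and that $\|\Sigma_{SS}^{-1}\|_\infty$ is bounded. Then $A=S$, $m=0$, and both $K$ and $\|h\|_\infty$ are bounded. Condition (9) reduces to Li's $n\gg(\tilde s\log p)^2$, up to the constant in the definition of a weak signal. Her theorem needs neither Condition 3.1 nor Gaussian noise.

**Remark 3.2.** One can have $m=0$ when (1) fails. Take orthogonal columns of squared norm $n$, with positive coefficients on $S$. For each of $s/2$ disjoint pairs $l,l'\in S$, add a null column $x_k=\frac35(x_l+x_{l'})+\frac{\sqrt7}5e_k$, where $e_k$ is a new orthogonal direction of the same norm. Then $\kappa=6/5$ and $h_k=5/7$. The set $A$ contains $s/2$ null variables, and none is a near tie.

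### 3.3 Sharpness of the sample size conditions

Choose integers $N,L\ge1$ with $NL\log p\ll n$. Let $F$ be a set of $N$ indices, called followers. Let $B$ be disjoint from $F$ and consist of $j$ together with disjoint blocks $B_k$, $k\in F$, each of size $2L$. Put $T=B\cup F$. The coefficients satisfy
$$\beta_l\ge1\ \ (l\in B),\qquad \beta_k\ge0\ \ (k\in F),\qquad \beta_{T^c}=0.$$
Thus $s\asymp NL$.

We start from base vectors $e_1,\dots,e_p$ of squared norm $n$. Those indexed by $T$ are distinct, rescaled vectors of the discrete cosine basis on the first $\lfloor n/2\rfloor$ rows. The others are rescaled sign vectors on the remaining rows, whose Gram matrix has sparse eigenvalues of order $s^*=\lfloor\sqrt{sn/\log p}\rfloor$ in $[1/2,3/2]$. Random signs achieve this because $s^*\log p\ll n$ (Baraniuk et al., 2008).

Set $x_l=e_l$ for $l\notin F\cup\{j\}$, and
$$x_j=\sqrt{1-\|a\|_2^2}\;e_j+\sum_{l\in B\setminus\{j\}}a_le_l,\qquad x_k=\rho x_j+\sum_{l\in B_k}\gamma_{lk}x_l+\tau_ke_k\quad(k\in F). \tag{10}$$
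Here $\rho=\lambda_j\sqrt L/4$, and $\tau_k>0$ is chosen so that $\Sigma_{kk}=1$. Given numbers $\theta_k\in[0,1]$, we use two choices.

- **Design I.** Take $L=1$, $\gamma_{lk}=(\theta_k-\rho)/2$, and $a_l=a_0$ for all $l$, where $0\le a_0\le\lambda_j/4$.
- **Design II.** Take signs $\varsigma_l=\pm1$ summing to zero on each block, and
$$a_l=-\frac{\varsigma_l\lambda_j}2,\qquad \gamma_{lk}=\frac{\theta_k-\rho}{2L}+\frac{\varsigma_l}{4\sqrt L}.$$

In both cases, the coefficients of $x_k$ on $X_B$ sum to $\theta_k$.

Let $V_k^{(t)}$ be independent standard normal variables, and define
$$\mu_k=\frac{\sqrt n\lambda(1-\theta_k)}{\sigma\tau_k},\qquad U_k^{(0)}=\frac{\sqrt n\tau_k\beta_k}\sigma,\qquad U_k^{(t)}=\big(U_k^{(t-1)}-\mu_k+V_k^{(t)}\big)_+, \tag{11}$$
$$\nu_t=\sum_{k\in F}\frac\rho{\tau_k}\,\mathbb E\big(U_k^{(t)}-U_k^{(t-1)}\big).$$

**Lemma 3.4.** Assume Condition 3.3 with $c_*=1/10$ and $c^*=10$. For large $n$, both designs satisfy Conditions 3.1 and 3.2 with these constants and with $z_j=x_j$. For $1\le t\le r+1$,
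$$R_t=b-\nu_t+Z_t+o_P(1)+O_P(\lambda\sqrt s\,\rho N), \tag{12}$$
where
$$b=\frac{\lambda\sqrt{nG_{jj}}}\sigma\Big\{\frac1{G_{jj}}-(G_{BB}^{-1}\mathbf 1)_j\Big\}.$$
For $t=1$, the last term of (12) can be omitted.

Lemma 3.4 is proved in Section 7.4. Put
$$\chi_r=\sum_{i=0}^r(-1)^i\binom ri(i+1)^{-1/2}.$$
This number is positive for every $r$, by Lemma A.3.

**Theorem 3.5.** Under the assumptions of Lemma 3.4, the following statements hold.

(i) *Exact ties.* Take Design I with $a_0=0$, $\theta_k=1$ and $\beta_F=0$. Then $\Sigma_{SS}$ is the identity, $\kappa=1$, $s=2N+1$, $m=N$, $\tilde s=0$, and
$$\mathbb P(\beta_j\in I)=\Pi\Big(\chi_r\frac{s\lambda_j}{8\sqrt\pi}\Big)+o(1). \tag{13}$$

(ii) *Near ties.* Suppose that $\log p\asymp\log n$ and $s\asymp n^\gamma$ for a fixed $\gamma\in(1/2,1)$. There is a constant $\kappa_0<1$, depending on $\gamma$, $\sigma$ and an upper bound for $\lambda\sqrt{n/\log n}$, with the following property. In Design I with $a_0=0$, $\beta_F=0$ and arbitrary $\theta_k\in[\kappa_0,1]$, we have $\mathbb P(\beta_j\in I)\to0$.

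(iii) *Necessity of both terms.* In each of the following versions of Design II, $\mathbb P(\beta_j\in I)=\Pi(\nu)+o(1)$ for a nonrandom $\nu$.

- If $\theta_k=1$ and $\beta_F=0$, then $m=N$, $\tilde s=0$ and $\nu^2\asymp sm\log p/n$.
- If $\theta_k=0$ and $\beta_k=\lambda/\tau_k^2$ on $F$, then $m=0$, $\tilde s\asymp N$ and $\nu^2\asymp s\tilde s(\log p)^2/n$.

(iv) *Bootstrap can destroy validity.* Suppose that $n\ll s^2\log p$. In Design I with $\theta_k=1$ and $\beta_F=0$, one can choose $a_0$ so that
$$\mathbb P(\beta_j\in I_0)\to1-\alpha\qquad\text{and}\qquad\mathbb P(\beta_j\in I)\to0.$$

Theorem 3.5 is proved in Section 7.5.

The design in (i) satisfies Conditions 3.1, 3.3 and 3.4 of Li (2017), and her Condition 3.5 for the target coordinate. Its signals may be arbitrarily large. So the strict inequality in (1) cannot be relaxed to a weak one.

Taking $\theta_k=\kappa_0$ in (ii) gives failure with a fixed $\kappa<1$. The dependence of her penalty level on $\kappa$ therefore cannot be removed either. Part (iv) shows that a guarantee of doing no worse than the debiased Lasso cannot hold design by design.

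## 4 Main results: Gaussian designs

**Condition 4.1.** The rows of $X$ are independent $N(0,\Sigma)$ vectors, and the eigenvalues of $\Sigma$ lie in a fixed interval $[c_*,c^*]\subset(0,\infty)$.

The quantities in (5)–(7) are now defined by the population covariance. Lemma 3.1(i) applies to them unchanged.

### 4.1 Preliminary lemmas

**Lemma 4.1.** Under Conditions 4.1 and 3.3, with high probability $X$ satisfies Condition 3.1 with constants $c_*/2$ and $2c^*$, Condition 3.2, and (8).

Lemma 4.1 is proved in Section 7.6.

The Gaussian versions of Designs I and II use independent $N(0,\mathrm{Id}_n)$ base vectors $e_1,\dots,e_p$ in (10).

**Lemma 4.2.** Assume Condition 3.3 with $c_*=1/10$ and $c^*=10$. For large $n$, the Gaussian versions satisfy Condition 4.1 with these constants. Moreover, (12) holds for $1\le t\le r+1$.

Lemma 4.2 is proved together with Lemma 3.4.

### 4.2 Consistency of bootstrap approximation and its limits

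**Theorem 4.2.** Under Conditions 4.1 and 3.3, $\mathbb P(\beta_j\in I)\to1-\alpha$ provided that
$$n\gg s\log p\,(1+m+\tilde s\log p).$$
Conversely, parts (i)–(iii) of Theorem 3.5 hold for the Gaussian versions of the designs.

No sparsity of $\Sigma^{-1}$ is assumed. The weak signal term has one more logarithm than the term $s\tilde s\log p$ in Li's Gaussian theorem. She assumes a bound on $\|\Sigma_{SS}^{-1/2}\|_\infty$, and part (iii) shows that under eigenvalue bounds alone the extra logarithm is needed.

Let $\mathcal P(s)$ consist of the pairs $(\beta,\Sigma)$ with the following properties:

- $\Sigma$ has unit diagonal and eigenvalues in $[1/10,10]$;
- $1\le\|\beta\|_0\le s$, and every nonzero coefficient has absolute value at least one.

Call an interval *uniformly valid* if its coverage tends to $1-\alpha$ uniformly over $\mathcal P(s)$.

**Theorem 4.3.** Consider Gaussian designs, and assume Condition 3.3 with $c_*=1/10$ and $c^*=10$.

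(i) The bootstrap interval $I$ is uniformly valid if and only if $n\gg s^2\log p$. If $n\ll s^2\log p$, its smallest coverage over $\mathcal P(s)$ tends to zero.

(ii) The debiased Lasso interval $I_0$ is uniformly valid if and only if $n\gg(s\log p)^2$.

Both theorems are proved in Section 7.7. Part (ii) is included to show that the gain on this class is exactly one logarithm.

## 5 Numerical values

Write $x=s\lambda_j/(8\sqrt\pi)$. The table evaluates $\Pi(\chi_rx)$ at the nominal level 95%. These are values of the limit (13), not simulation results. The row $r=0$ follows from (12), since $b=0$ in the design of Theorem 3.5(i).

| Corrections $r$ | $\chi_r$ | $x=1$ | $x=3$ | $x=10$ |
|---|---|---|---|---|
| 0 | 1 | 0.83 | 0.15 | 0.00 |
| 1 | 0.293 | 0.94 | 0.86 | 0.17 |
| 2 | 0.163 | 0.95 | 0.92 | 0.63 |
| 3 | 0.111 | 0.95 | 0.94 | 0.80 |

Iteration improves the constant but leaves the order of the required sample size unchanged.

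## 6 Discussions

The irrepresentable condition excludes both false selection and ties. Our results show that, on well-conditioned designs, the bootstrap correction needs only the absence of ties. When ties are numerous, its sample size requirement can rise from $s\log p$ to $s^2\log p$, however strong the signals are.

This loss belongs to the procedure. On $\mathcal P(s)$, thresholding the Lasso at $1/2$ recovers $S$ with high probability when $n\gg s\log p$. Least squares on the selected variables and $j$ then gives a valid interval.

We have not treated non-Gaussian noise, penalty levels below the range of Condition 3.3, or a number of iterations that grows with $n$.

## 7 Proofs of main lemmas and theorems

Throughout, write $d^{(t)}=\hat\beta^{(t)}-\hat\beta^{(t-1)}$. The KKT conditions of (2) are
$$\hat q^{(t)}:=w^{(t)}-Gd^{(t)}\in\lambda\,\partial\|\hat\beta^{(t)}\|_1. \tag{14}$$

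### 7.1 Proof of Lemma 3.1

(i) If the objective in (5) is nonpositive at $u$, then $u/2$ satisfies the hypothesis of Lemma A.1 with $J=S$. This sublevel set is therefore compact, so a minimizer exists.

Any minimizer satisfies $h^T\Sigma h=-g^Th\le\|h_S\|_1-\|h_{S^c}\|_1$. By Lemma A.1, $h^T\Sigma h\le Cs$, and at most $Cs$ indices have $|g_k|\ge1/2$. These indices include $A\cup M$. The lower sparse eigenvalue bound gives $\|h\|_2^2\le Cs$, and hence $\tilde s\le Cs$. Two minimizers are sparse and have the same image under $\Sigma^{1/2}$, so they coincide.

(ii) Suppose that $\|w^{(t)}\|_\infty\le\lambda/2$ and that $J=\mathrm{supp}(\hat\beta^{(t-1)})$ has size $O(s)$. Multiplying (14) by $d^{(t)}$ shows that $d^{(t)}/\lambda$ satisfies the hypothesis of Lemma A.1. Every selected index has $|(Gd^{(t)})_k|\ge\lambda/2$. Hence $\|\hat\beta^{(t)}\|_0\le Cs$ and $\|Xd^{(t)}\|_2^2/n\le Cs\lambda^2$. The $\ell_2$ bound and uniqueness follow as in (i).

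For $t=1$, the bound on $w^{(1)}$ holds with high probability by a Gaussian union bound. The triangle inequality then gives $\|y-X\hat\beta^{(1)}\|_2/\sqrt n=\sigma+O_P(\lambda\sqrt s)$, which proves the claim on $\hat\sigma$. In particular $\hat\sigma\le2\sigma$ with high probability, so the union bound also applies for $2\le t\le r+1$. Induction on $t$ completes the proof. ∎

### 7.2 Proof of Lemma 3.2

*Step 1: margins of the oracle.* Define $\zeta^{(t)}$ by
$$\zeta_A^{(t)}=v_A^{(t)},\qquad \zeta_{A^c}^{(t)}=\sigma_tX_{A^c}^TP_A^\perp\xi^{(t)}/n.$$
Each $\zeta_k^{(t)}/\sigma_t$ is centered Gaussian with variance at most $C/n$. Let $\omega_k=\sum_{t=1}^{r+1}(|\zeta_k^{(t)}|+\lambda|\eta_k|)$. By (8) and Condition 3.3,
$$\|\omega_M\|_2^2=O_P(m/n),$$
and $\|\omega\|_\infty\le\delta\lambda/2$ with high probability. We work on this event and on the event of Lemma 3.1(ii).

Put $q^{(t)}=w^{(t)}-G(\beta^{o,t}-\beta^{o,t-1})$. Then $q_A^{(t)}=\lambda g_A$, and $q_k^{(t)}=\lambda g_k+\lambda\eta_k+\zeta_k^{(t)}$ for $k\notin A$. Consequently,
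$$\begin{aligned}
g_k\beta_k^{o,t}&\ge|\beta_k|-2(r+1)\lambda|h_k|-\omega_k&&(k\in S),\\
g_k\beta_k^{o,t}&\ge\lambda|h_k|-\omega_k&&(k\in A\setminus S),\\
\lambda-|q_k^{(t)}|&\ge\lambda(1-|g_k|)-\omega_k&&(k\notin A).
\end{aligned} \tag{15}$$
The right sides are at least $\delta\lambda/2$ outside $M\cup\tilde S$. They are at least $-\omega_k$ on $M$, and at least $-C\lambda(1+|h_k|)$ on $\tilde S$.

*Step 2: an $\ell_2$ bound.* Obtain $\beta'$ from $\beta^{o,t}$ by setting to zero the coordinates with $g_k\beta_k^{o,t}<0$. Obtain $q'$ by clipping $q^{(t)}$ to $[-\lambda,\lambda]^p$. Then $q'\in\lambda\partial\|\beta'\|_1$, and (15) gives
$$\|\beta'-\beta^{o,t}\|_2^2+\|q'-q^{(t)}\|_2^2\le\|\omega_M\|_2^2+C\lambda^2\tilde s.$$

Let $u=\hat\beta^{(t)}-\beta'$. Monotonicity of the subdifferential gives $u^T(\hat q^{(t)}-q')\ge0$. Also,
$$q^{(t)}-\hat q^{(t)}=G(\Delta^{(t)}-\Delta^{(t-1)}). \tag{16}$$
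Since $\Delta^{(t)}=u+\beta'-\beta^{o,t}$, these two facts yield
$$u^TGu\le u^T(q^{(t)}-q')+u^TG(\beta^{o,t}-\beta'+\Delta^{(t-1)}).$$
All vectors multiplying $G$ here have $O(s)$ nonzero entries. By Condition 3.1,
$$\|\Delta^{(t)}\|_2\le C\big(\|q^{(t)}-q'\|_2+\|\beta^{o,t}-\beta'\|_2+\|\Delta^{(t-1)}\|_2\big).$$
Starting from $\Delta^{(0)}=0$, we get
$$\|\Delta^{(t)}\|_2^2=O_P(m/n+\lambda^2\tilde s). \tag{17}$$
By Cauchy–Schwarz, this proves the lemma with $s$ in place of $s_0$.

*Step 3: the bound involving $K$.* Let $f=\Delta^{(t)}-\Delta^{(t-1)}$. The identity $f_A=G_{AA}^{-1}(Gf)_A-G_{AA}^{-1}G_{AA^c}f_{A^c}$ gives
$$\|f\|_1\le K\big(\|(Gf)_A\|_1+\|f_{A^c}\|_1\big). \tag{18}$$

Suppose that $k\in A\setminus(M\cup\tilde S)$ and $(Gf)_k\ne0$. By (16), $\hat q_k^{(t)}\neq\lambda g_k$, so $g_k\hat\beta_k^{(t)}\le0$. Then (15) gives $|\Delta_k^{(t)}|\ge\delta\lambda/2$. By (17), there are $O_P(m+\tilde s)$ such indices.

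Suppose next that $k\notin A\cup M$ and $\hat\beta_k^{(t)}\ne0$. Then $|(Gf)_k|\ge\delta\lambda/2$ by (15) and (16). On any set $J$ of size $O(s)$ we have $\|(Gf)_J\|_2\le c^*\|f\|_2$. So there are $O_P(m+\tilde s)$ such indices as well. The same count holds at step $t-1$.

Thus $(Gf)_A$ and $f_{A^c}$ each have $O_P(m+\tilde s)$ nonzero entries and $\ell_2$ norm at most $C\|f\|_2$. Applying Cauchy–Schwarz in (18) completes the proof. ∎

### 7.3 Proof of Theorem 3.3

Let $\phi_k=z_j^Tx_k/n$ for $k\ne j$, and $\phi_j=0$. Then $\|\phi\|_\infty\le\lambda_j$. From (3),
$$R_t=\frac{\sigma_t}\sigma Z_t-\frac n{\sigma\|z_j\|_2}\phi^Td^{(t)},\qquad d^{(t)}=\lambda\bar h+v^{(t)}+\Delta^{(t)}-\Delta^{(t-1)}. \tag{19}$$
Condition 3.2 gives $n/\|z_j\|_2=O(\sqrt n)$.

The variable $\sqrt n\,\phi^Tv^{(t)}/\sigma_t$ is centered Gaussian with variance $\phi_A^TG_{AA}^{-1}\phi_A\le Cs\lambda_j^2\to0$. By Lemma 3.2 and (9),
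$$n\big|\phi^T(\Delta^{(t)}-\Delta^{(t-1)})\big|^2=O_P\Big(\frac{s_0(m+\tilde s\log p)\log p}n\Big)=o_P(1).$$
Hence $R_t=b+Z_t+o_P(1)$, where $b=-n\lambda\phi^T\bar h/(\sigma\|z_j\|_2)$ does not depend on $t$. Apply Lemma A.2 with all $\nu_t=0$. ∎

### 7.4 Proof of Lemmas 3.4 and 4.2

Write $X_F=X_B\Gamma+E\tau$, where $E=(e_k)_{k\in F}$ and $\tau=\mathrm{diag}(\tau_k)$. Row $j$ of $\Gamma$ equals $\rho\mathbf 1^T$, and $\Gamma^T\mathbf 1=\theta$.

*Step 1: the design conditions.* Both $\|a\|_2$ and $\rho\sqrt N$ are $O(\lambda_j\sqrt s)=o(1)$. In particular, $\|\Sigma_{BB}-\mathrm{Id}\|_2\to0$. Outside row $j$, the columns of $\Gamma$ have disjoint supports and squared norms at most $5/8$. For large $n$ we therefore have $\|\Gamma\|_2\le0.8$ and $0.6\le\tau_k\le1$.

It follows that the matrix $\begin{pmatrix}\mathrm{Id}&\Gamma\\0&\tau\end{pmatrix}$ has singular values in $[1/3,1.8]$. Hence the eigenvalues of $\Sigma_{TT}$ lie in $[1/10,10]$. Since $\Sigma_{TT^c}=0$, Condition 3.1 or 4.1 holds, as appropriate. In the Gaussian case, Lemma 4.1 allows us to use Lemma 3.1(ii).

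For $k\in F$, we have $\Sigma_{jk}=\rho+(\theta_k-\rho)a_0$ in Design I and $\Sigma_{jk}=0$ in Design II. In both designs, $\max_{k\ne j}|\Sigma_{jk}|\le\lambda_j/2$. In the Gaussian case, Bernstein's inequality gives $\max_k|G_{jk}-\Sigma_{jk}|\le\lambda_j/2$ with high probability. So zero solves the regression defining the score, and $z_j=x_j$.

*Step 2: reduction to the followers.* We first show that, with high probability, $\hat\beta_{T^c}^{(t)}=0$ for all $t\le r+1$. In the deterministic case, this follows from $X_T^TX_{T^c}=0$ and $\|w^{(t)}\|_\infty\le\lambda/2$.

In the Gaussian case, run (2), including the computation of $\hat\sigma$, using only the columns in $T$. By Lemma 3.1(ii), its residual vectors have norm at most $2\sigma\sqrt n$ with high probability. They are independent of $X_{T^c}$. A union bound shows that their inner products with the columns in $T^c$ are all smaller than $n\lambda$ in absolute value. The restricted solutions thus satisfy the full KKT conditions, and uniqueness identifies the two recursions.

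Since $\beta_B\ge1$ and $\lambda\sqrt s\to0$, we also have $\hat\beta_B^{(t)}>0$ with high probability. Put
$$\tilde\Gamma=G_{BB}^{-1}G_{BF},\qquad \tilde\theta=\tilde\Gamma^T\mathbf 1,\qquad Q=X_F^TP_B^\perp X_F/n,$$
and let $\tilde\rho^T$ be row $j$ of $\tilde\Gamma$. Realize the variables in (11) as
$$V^{(t)}=(nQ)^{-1/2}X_F^TP_B^\perp\xi^{(t)}.$$
These are independent standard normal vectors, independent of $X$. Eliminating the block $B$ from (14) gives
$$d_B^{(t)}=G_{BB}^{-1}(w_B^{(t)}-\lambda\mathbf 1)-\tilde\Gamma d_F^{(t)},\qquad \hat q_F^{(t)}=\frac{\sigma_t}{\sqrt n}Q^{1/2}V^{(t)}+\lambda\tilde\theta-Qd_F^{(t)}. \tag{20}$$

In the deterministic case, $\tilde\Gamma=\Gamma$ and $Q=\tau^2$. In the Gaussian case,
$$\tilde\Gamma-\Gamma=(X_B^TX_B)^{-1}X_B^TE\tau,$$
and $n\tau^{-1}Q\tau^{-1}$ is standard Wishart with $n-|B|$ degrees of freedom. Computing variances given $X_B$, and using (23) below for $Q$, we obtain in both cases
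$$\|Q-\tau^2\|_2=O_P(\sqrt{s/n}),\quad \|\tilde\theta-\theta\|_2=O_P(\sqrt{sN/n}),\quad \|\tilde\rho-\rho\mathbf 1\|_2=O_P(\sqrt{N/n}). \tag{21}$$

*Step 3: comparison with the reflected walks.* Since $\|\hat q_F^{(t)}\|_\infty\le\lambda$, (20) gives $\|d_F^{(t)}\|_2=O_P(\lambda\sqrt N)$. The matrix square root is Lipschitz on matrices with eigenvalues bounded away from zero. Using this, (21) and Lemma 3.1(ii), we can write
$$\hat q_F^{(t)}=\frac\sigma{\sqrt n}\tau V^{(t)}+\lambda\theta-\tau^2d_F^{(t)}+\iota^{(t)},\qquad \|\iota^{(t)}\|_2=O_P(\lambda\sqrt{sN/n}).$$
By (14), for $k\in F$ the estimate $\hat\beta_k^{(t)}$ is therefore the soft thresholding, at level $\lambda/\tau_k^2$, of
$$\hat\beta_k^{(t-1)}+\tau_k^{-2}\Big(\lambda\theta_k+\frac{\sigma\tau_k}{\sqrt n}V_k^{(t)}+\iota_k^{(t)}\Big).$$

With high probability, $\sigma|V_k^{(t)}|/\sqrt n\le\lambda$ for all $k\in F$ and $t\le r+1$. On this event the same recursion with $\iota=0$ never becomes negative, and it equals $\sigma U_k^{(t)}/(\tau_k\sqrt n)$. Soft thresholding is 1-Lipschitz. Hence, with $W^{(t)}=U^{(t)}-U^{(t-1)}$,
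$$\Big\|\frac{\sqrt n}\sigma d_F^{(t)}-\tau^{-1}W^{(t)}\Big\|_2=O_P(\lambda\sqrt{sN}). \tag{22}$$

*Step 4: the pivot.* Since $z_j=x_j$ and $\hat q_j^{(t)}=\lambda$, we have $D_t=d_j^{(t)}+\lambda/G_{jj}$. Let $v=G_{BB}^{-1}w_B^{(t)}$. By (20),
$$R_t=b+\frac{\sqrt{nG_{jj}}}\sigma v_j-\frac{\sqrt{nG_{jj}}}\sigma\tilde\rho^Td_F^{(t)}.$$

We have $G_{jj}v_j=w_j^{(t)}-\sum_{l\in B\setminus\{j\}}G_{jl}v_l$. The sum is $O_P(\lambda_j\sqrt{s/n})$, by the variance calculation of Section 7.3. So the second term in $R_t$ is $Z_t+o_P(1)$.

For the third term, (21) gives $\|\tilde\rho\|_2=O_P(\rho\sqrt N)$. By (22),
$$\frac{\sqrt n}\sigma\tilde\rho^Td_F^{(t)}=\sum_k\frac\rho{\tau_k}W_k^{(t)}+\sum_k\frac{\tilde\rho_k-\rho}{\tau_k}W_k^{(t)}+O_P(\lambda\sqrt s\,\rho N).$$
The $W_k^{(t)}$ are independent across $k$. They have bounded variances, because $U_k^{(t)}$ is 1-Lipschitz in each of its $t$ Gaussian inputs. The first sum is therefore $\nu_t+O_P(\rho\sqrt N)=\nu_t+o_P(1)$.

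The second sum vanishes in the deterministic case. In the Gaussian case, given $X_B$ and $W^{(t)}$, it is centered Gaussian with variance $(G_{BB}^{-1})_{jj}\|W^{(t)}\|_2^2/n$. Since $|W_k^{(t)}|\le\mu_k+|V_k^{(t)}|$, this variance is $O_P(N\log p/n)=o_P(1)$.

Finally, $\sqrt{G_{jj}}=1+O_P(n^{-1/2})$ and $|\nu_t|=O(\rho N\sqrt{\log p})$. The factor $\sqrt{G_{jj}}$ thus contributes an error $O_P(\lambda\rho N)$. This proves (12). For $t=1$ in the deterministic case, $\iota^{(1)}=0$ and $G_{jj}=1$, so the last term of (12) is absent. ∎

### 7.5 Proof of Theorem 3.5

Let $\nu=\sum_{i=0}^r(-1)^i\binom ri\nu_{i+1}$. By (12) and Lemma A.2, the coverage is $\Pi(\nu)+o(1)$ as soon as $\lambda\sqrt s\,\rho N\ll|\nu|$. This holds in particular when $|\nu|\ge c\rho N$. If $\beta_F=0$, then in the notation of Lemma A.3,
$$\nu=\sum_{k\in F}\frac\rho{\tau_k}\Psi_r(\mu_k).$$

When $\theta_k=1$ and $\beta_F=0$, the solution of (5) is $h_B=-\Sigma_{BB}^{-1}\mathbf 1$ and $h_{B^c}=0$. Indeed, this gives $g=1$ on $T$ and $g=0$ on $T^c$. Thus $M=F$. Also $\tilde s=0$, because $\beta_B\ge1$.

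(i) Here $\Sigma_{SS}$ is the identity, and the entries of $\Gamma$ are nonnegative with column sums one. So $\kappa=1$. We have $\mu_k=0$ and $\tau_k\to1/\sqrt2$. Hence
$$\nu=(1+o(1))\,N\,\frac{\lambda_j}4\,\sqrt2\,\frac{\chi_r}{\sqrt{2\pi}}.$$
Since $N=(s-1)/2$, this gives (13).

(ii) Fix $0<\varepsilon<\min\{\gamma-1/2,(1-\gamma)/2\}$. Choose $\kappa_0$ so close to one that $\mu_k^2\le\varepsilon\log n$ for all $k$. Lemma A.3 gives $\nu\ge c\rho Nn^{-\varepsilon}$. By the choice of $\varepsilon$, this tends to infinity and dominates $\lambda\sqrt s\,\rho N$.

(iii) In both cases, $\rho N\asymp\lambda_j\sqrt{sN}$. In the first case $\mu_k=0$, so $\nu\asymp\rho N$.

In the second case, $S=T$ and $h_T=-\Sigma_{TT}^{-1}\mathbf 1$. Eliminating $B$ gives $h_k=-\tau_k^{-2}$ on $F$, and $g=0$ on $T^c$. Hence $m=0$, $\tilde S=F$ and $\tilde s\asymp N$.

Moreover, $U_k^{(0)}=\mu_k\asymp\sqrt{\log p}$, while $0\le U_k^{(t)}\le\sum_{i\le t}|V_k^{(i)}|$ for $t\ge1$. Thus $|\nu_1|\asymp\rho N\sqrt{\log p}$, and $\nu_t=O(\rho N)$ for $t\ge2$. It follows that $|\nu|\asymp\rho N\sqrt{\log p}$, as claimed.

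(iv) Inverting $G_{BB}$ gives
$$b=\frac{\sqrt n\lambda}\sigma\cdot\frac{2Na_0(1-a_0)}{1-2Na_0^2}.$$
This is zero at $a_0=0$ and has order $\rho N\sqrt{\log p}$ at $a_0=\lambda_j/4$. On the other hand, $\nu_1$ is continuous in $a_0$, positive, and of order $\rho N$ throughout. For large $n$, some $a_0$ therefore gives $b=\nu_1$.

For this choice, Lemma 3.4 yields $R_1=Z_1+o_P(1)$, so $I_0$ has limiting coverage $1-\alpha$. At the same time $\nu\asymp s\lambda_j\to\infty$, so the coverage of $I$ tends to zero. ∎

### 7.6 Proof of Lemma 4.1

For an $n'\times k$ standard Gaussian matrix with $k\le n'$, all singular values lie in
$$\big[\sqrt{n'}-\sqrt k-x,\ \sqrt{n'}+\sqrt k+x\big] \tag{23}$$
with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2010, Corollary 5.35). A union bound over subsets of size $s^*=\lfloor\sqrt{sn/\log p}\rfloor$ gives Condition 3.1.

*The score.* Write $z_j=x_j-X_{-j}\hat\pi$. Comparing the Lasso objective with its value at zero gives $\lambda_j\|\hat\pi\|_1\le\|x_j\|_2^2/(2n)\le c^*$.

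Let $v$ be the vector of population residuals of $x_j$ on $X_{-j}$. It is independent of $X_{-j}$, and its entries have variance in $[c_*,c^*]$. With high probability,
$$v^Tx_j/n\ge3c_*/4,\qquad \|v\|_2^2\le2c^*n,\qquad \|X_{-j}^Tv\|_\infty/n\le C\sqrt{\log p/n}.$$
Hence $v^Tz_j/n\ge3c_*/4-Cc^*/C_0\ge c_*/2$. Cauchy–Schwarz gives Condition 3.2 with $K_2=c_*^2/(8c^*)$.

*Condition (8).* Let $n'=n-|A|+1$ and $\varrho=n/n'$, and define $\eta$ by the two identities in (8). For fixed $u\ne0$, the ratio $n\,u^T\Sigma_{AA}^{-1}u/(u^TG_{AA}^{-1}u)$ has the chi-square distribution with $n'$ degrees of freedom (Muirhead, 1982, Theorem 3.2.12).

We have $\eta_A=-(G_{AA}^{-1}-\varrho\Sigma_{AA}^{-1})g_A$. For $k\in A$, apply the polarization identity to the $k$-th coordinate vector and the unit vector $g_A/\sqrt{|A|}$. This gives
$$|\eta_k|\le C\sqrt s\,\big(|n'/Y_k-1|+|n'/Y_k'-1|\big),$$
where $Y_k$ and $Y_k'$ each have that chi-square distribution. Its tail and moment bounds give $\|\eta_A\|_\infty=O_P(\sqrt{s\log p/n})$ and $\mathbb E\eta_k^2\le Cs/n$.

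For $k\notin A$ we condition as in Wainwright (2009). Write $x_k=X_A\Sigma_{AA}^{-1}\Sigma_{Ak}+\tilde x_k$, where $\tilde x_k$ is independent of $X_A$. Then $\eta_k=\tilde x_k^TX_AG_{AA}^{-1}g_A/n$. Given $X_A$, this is centered Gaussian with variance at most $c^*g_A^TG_{AA}^{-1}g_A/n=O_P(s/n)$.

Altogether, $\|\eta\|_\infty=o_P(1)$ and $\lambda^2\|\eta_M\|_2^2=O_P(s\lambda^2\,m/n)$. Since $s\lambda^2\to0$, (8) holds with high probability. ∎

### 7.7 Proof of Theorems 4.2 and 4.3

Condition on any sequence of designs in the event of Lemma 4.1. The argument of Section 7.3 applies with $s_0\le s$, and averaging over $X$ proves the first claim of Theorem 4.2. The proofs of Theorem 3.5(i)–(iii) use only $\Sigma_{TT}$, the identity $\Sigma_{TT^c}=0$, and (12). By Lemma 4.2 they carry over, which completes Theorem 4.2.

For Theorem 4.3(i), every sequence in $\mathcal P(s)$ has $m=O(s)$ and, for large $n$, $\tilde s=0$. So $n\gg s^2\log p$ gives validity along every sequence, which is uniform validity. Conversely, use Gaussian Design I with $N=\lfloor(s-1)/2\rfloor$ in (13). Along any subsequence on which $s\lambda_j\ge c$, the coverage stays below $1-\alpha$ by a fixed amount. It tends to zero if $s\lambda_j\to\infty$.

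For (ii), (19) and Lemma 3.1(ii) give $R_1-Z_1=O_P(\sqrt n\,s\lambda\lambda_j)$. This proves sufficiency.

For necessity, take Gaussian Design I with the same $N$, and with $a_0=\lambda_j/4$, $\theta_k=1$ and $\beta_F=0$. Then $A=B$ and $1+h_j=2Na_0(1+o(1))$. By Section 7.6,
$$\frac1{G_{jj}}+\bar h_j=2Na_0(1+o(1))+O_P(\sqrt{s/n}).$$
Since $\nu_1=O(N\lambda_j)$ and $\sqrt n\lambda\to\infty$, (12) becomes
$$R_1=Z_1+(1+o_P(1))\frac{\sqrt n\,\lambda\lambda_jN}{2\sigma}+o_P(1).$$
The shift has order $s\log p/\sqrt n$. So $I_0$ is not uniformly valid unless this tends to zero. ∎

## References

D. W. K. Andrews. Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. *Econometrica*, 68:399–405, 2000.

F. Bach. Model-consistent sparse estimation through the bootstrap. arXiv:0901.3202, 2009.

R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28:253–263, 2008.

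P. C. Bellec and C.-H. Zhang. De-biasing the Lasso with degrees-of-freedom adjustment. *Bernoulli*, 28:713–743, 2022.

P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37:1705–1732, 2009.

T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics*, 45:615–646, 2017.

A. Chatterjee and S. N. Lahiri. Asymptotic properties of the residual bootstrap for Lasso estimators. *Proceedings of the AMS*, 138:4497–4509, 2010.

D. Chetverikov, J. R.-V. Sørensen, and A. Tsyvinski. Triple/double-debiased Lasso. arXiv:2603.20134, 2026.

J. W. Craig. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proceedings of IEEE MILCOM*, 1991.

D. Das, A. Chatterjee, and S. N. Lahiri. Higher order refinements by bootstrap in Lasso and other penalized regression methods. arXiv:1909.06649, 2019.

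R. Dezeure, P. Bühlmann, and C.-H. Zhang. High-dimensional simultaneous inference with the bootstrap. *TEST*, 26:685–719, 2017.

J. Fadili, J. Malick, and G. Peyré. Sensitivity analysis for mirror-stratifiable convex functions. *SIAM Journal on Optimization*, 28, 2018.

P. Hall and M. A. Martin. On bootstrap resampling and iteration. *Biometrika*, 75:661–671, 1988.

A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909, 2014.

A. Javanmard and A. Montanari. Debiasing the Lasso: Optimal sample size for Gaussian designs. *Annals of Statistics*, 46:2593–2622, 2018.

S. Li. Debiasing the debiased Lasso with bootstrap. arXiv:1711.03613, version of November 2017.

S. Li. Debiasing the debiased Lasso with bootstrap. *Electronic Journal of Statistics*, 14:2298–2337, 2020.

D. V. Lindley. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 48:277–289, 1952.

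R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

F. Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the AMS*, 82:323–339, 1956.

S. Van de Geer, P. Bühlmann, Y. Ritov, and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics*, 42:1166–1202, 2014.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55:2183–2202, 2009.

C.-H. Zhang and J. Huang. The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Annals of Statistics*, 36:1567–1594, 2008.

C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B*, 76:217–242, 2014.

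## A Some technical lemmas

**Lemma A.1.** Let a positive semidefinite matrix $G$ satisfy Condition 3.1, and let $|J|=O(s)$. Suppose that
$$u^TGu\le\tfrac32\|u_J\|_1-\tfrac12\|u_{J^c}\|_1.$$
Then, for large $n$, each of $u^TGu$, $\|u\|_1$ and $\#\{k:|(Gu)_k|\ge1/2\}$ is at most $C|J|$.

*Proof.* The hypothesis gives $\|u_{J^c}\|_1\le3\sqrt{|J|}\,\|u_J\|_2$. Split $J^c$ into blocks $J_1,J_2,\dots$ of size $\ell=\lfloor s^*/2\rfloor$, in decreasing order of $|u_k|$. Then $\sum_{i\ge2}\|u_{J_i}\|_2\le\|u_{J^c}\|_1/\sqrt\ell$. Since $\ell\gg|J|$,
$$\sqrt{u^TGu}\ge\sqrt{c_*}\,\|u_{J\cup J_1}\|_2-\sqrt{c^*/\ell}\,\|u_{J^c}\|_1\ge\tfrac12\sqrt{c_*}\,\|u_J\|_2.$$
Combined with the hypothesis, this gives $u^TGu\le9|J|/c_*$ and $\|u\|_1\le24|J|/c_*$.

For $|H|\le s^*$, Cauchy–Schwarz gives $\|(Gu)_H\|_2^2\le c^*u^TGu$. Any such set on which $|(Gu)_k|\ge1/2$ therefore has size at most $36c^*|J|/c_*$. This is smaller than $s^*$, so the bound applies to the set of all these indices. ∎

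**Lemma A.2** (From expansions to coverage). Let $\nu_1,\dots,\nu_{r+1}$ be nonrandom, let $b$ be a function of $X$, and put $\nu=\sum_{i=0}^r(-1)^i\binom ri\nu_{i+1}$. Suppose that $\hat\sigma\to\sigma$ in probability and
$$R_t=b-\nu_t+Z_t+o_P(1+|\nu|),\qquad 1\le t\le r+1.$$
Then $\mathbb P(\beta_j\in I)=\Pi(\nu)+o(1)$.

*Proof.* Choose $\varepsilon_n\to0$ so that the remainders exceed $\varepsilon_n(1+|\nu|)$ with probability $o(1)$. By Markov's inequality, the conditional probability of this event given the data is $o_P(1)$. For $t\ge2$, $Z_t$ is standard normal given the data. Hence, for fixed $c\in(0,1)$,
$$q_c(R_t)=b-\nu_t+\Phi^{-1}(c)+o_P(1+|\nu|).$$
The alternating binomial coefficients sum to zero, so $b$ cancels in (4):
$$\frac{z_j^Tx_j}{\sigma\|z_j\|_2}\big(\hat\beta_j^{[r]}-\beta_j\big)=Z_1-\nu+o_P(1+|\nu|).$$
The claim for $I_r$ follows along every subsequence on which $\nu$ converges in $[-\infty,\infty]$, and hence along the whole sequence.

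For $r=1$, the event $\beta_j\in I^{BS}$ is $q_{\alpha/2}(R_2)<R_1<q_{1-\alpha/2}(R_2)$. The same quantile expansion gives the same limit. ∎

**Lemma A.3** (Reflected Gaussian walk). Let $\mu\ge0$, $U^{(0)}=0$ and $U^{(t)}=(U^{(t-1)}-\mu+V^{(t)})_+$, with independent standard normal $V^{(t)}$. Put
$$\psi_t(\mu)=\mathbb E(U^{(t)}-U^{(t-1)}),\qquad \Psi_r(\mu)=\sum_{i=0}^r(-1)^i\binom ri\psi_{i+1}(\mu).$$
Then $\Psi_r(0)=\chi_r/\sqrt{2\pi}$, and $\Psi_r(\mu)\ge ce^{-\mu^2}$ with $c>0$ depending only on $r$.

*Proof.* By time reversal, $U^{(t)}$ has the law of $\max_{0\le i\le t}Y_i$, where $Y_i=\sum_{l\le i}(V^{(l)}-\mu)$. Spitzer's (1956) identity states that the mean of this maximum is $\sum_{i=1}^t\mathbb E(Y_i)_+/i$. Therefore
$$\psi_t(\mu)=\mathbb E\big(Z/\sqrt t-\mu\big)_+=\int_\mu^\infty\big\{1-\Phi(x\sqrt t)\big\}\,dx.$$
In particular $\psi_t(0)=(2\pi t)^{-1/2}$, which gives the first claim.

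For $x\ge0$, Craig's (1991) formula reads
$$1-\Phi(x\sqrt t)=\frac1\pi\int_0^{\pi/2}\omega^t\,d\vartheta,\qquad \omega=\exp\Big(-\frac{x^2}{2\sin^2\vartheta}\Big).$$
By the binomial theorem,
$$\Psi_r(\mu)=\frac1\pi\int_\mu^\infty\!\int_0^{\pi/2}\omega(1-\omega)^r\,d\vartheta\,dx.$$
The integrand is nonnegative, and $\omega\le e^{-1/2}$ for $x\in[\mu+1,\mu+2]$. Restricting to this range gives
$$\Psi_r(\mu)\ge(1-e^{-1/2})^r\{1-\Phi(\mu+2)\}\ge ce^{-\mu^2}.\qquad ∎$$
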